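# Eliciting Properties with Countably Many Bets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lambert, Pennock and Shoham proved that a continuous, nowhere locally constant property, defined on a convex set of distributions over finitely many outcomes, is elicitable exactly when its level sets at interior values are convex. We give a short proof. We separate the distributions below each rational threshold from all the others, and add up the resulting bets with summable weights. The argument uses no information about the dimension of the level sets, no uniqueness or regularity of the separating hyperplanes, and no integration. It also removes the assumption that the property is nowhere locally constant. The score it produces is bounded but discontinuous in the report. Under the original assumptions, we recover the representation of continuously differentiable scores as well. Finally, the proof extends to $L^1$-continuous properties defined on all densities, or all bounded densities, over a $\sigma$-finite measure space.

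**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation, scoring rule, convex level sets, separation

## 1. INTRODUCTION

Suppose an expert is asked for one number describing her beliefs, and is paid according to her answer and the outcome. For some numbers, such as a mean, the payment can be arranged so that honesty is her only best response [10]. Such properties of a distribution are called *elicitable*. Osband [7] observed that their level sets must be convex. The main theorem of Lambert, Pennock and Shoham [5, Theorem 1] adds the converse, for finitely many outcomes and for properties that are continuous and nowhere locally constant.

The proofs of the converse that we know of share a plan: represent every level set by a hyperplane, show that the hyperplane depends regularly on the level, and integrate its normal. In [5], this takes a lemma on maximal convexity, a lemma on dimension, and a continuity argument for the normal. Lambert [4] treats the finite case again under the same two assumptions. Steinwart, Pasin, Williamson and Zhang [13] pass to general outcome spaces, for bounded densities and under a strict form of local non-constancy, with measurability in place of continuity of the normal. Steinwart [12] studies the existence, measurability and continuity of these families of hyperplanes in detail.

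Our proof departs from this plan in two ways. First, it uses only rational levels. The integral becomes a series, so the hyperplanes can be chosen independently of one another. Second, it separates $\{\Gamma<q\}$ from its complement $\{\Gamma\ge q\}$, so the level set never has to be identified with a hyperplane.

The ingredients have precedents. Lemma 2 below is known [12, Lemma 5.2], and we reprove it. Separating lower from upper level sets is central to [12, 13], and related arguments appear in work on preferences [2] and on risk measures [14]. Mixtures of threshold scores are due to Schervish [11] for binary events and to Ehm, Gneiting, Jordan and Krüger [3] for quantiles and expectiles. Lambert and Shoham [6] use finite sums of normals for properties with finitely many ordered values. Geometric weights on a countable family are a classical device of utility theory [8]. Our contribution is the observation that a countable mixture makes the difficult steps of the characterization unnecessary.

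Section 2 recalls the model. Section 3.1 contains the entire proof of the characterization, and cites only the finite-dimensional separation theorem. The rest of the paper consists of supplements. Section 3.2 recovers smooth scores and their representation for nowhere locally constant properties. Section 4 treats densities on general outcome spaces.

## 2. MODEL

We use the model of [5].

### 2.1 Setting and notations

Until Section 4, the outcome set $\Omega$ is finite. Distributions and random variables are both vectors of $\mathbb R^\Omega$, so that $E_P[X]=\langle P,X\rangle$. We fix a convex set $\mathcal D$ of distributions, and write $[P,Q]$ for the segment joining $P$ and $Q$. Since the coordinates of a distribution sum to one, every affine function on $\mathcal D$ has the form $P\mapsto E_P[v]$ for some random variable $v$.

We need the following form of the separation theorem [9, Theorem 11.3].

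**Separation.** *If $A$ and $B$ are disjoint nonempty convex subsets of $\mathbb R^n$, some affine function is nonpositive on $A$, nonnegative on $B$, and not identically zero on $A\cup B$.*

### 2.2 Distribution properties

*Definition 1.* A *property* is a continuous function $\Gamma:\mathcal D\to\mathbb R$. It is *nice* if it is not constant on any nonempty open subset of $\mathcal D$.

All properties in [5] are nice. We assume this only in Section 3.2.

Let $I$ be the interior of the interval $\Gamma(\mathcal D)$. A report $r$ is *admissible* if $r\in I$, and a distribution $P$ is *admissible* if $\Gamma(P)\in I$. Any number strictly between two values of $\Gamma$ is admissible. We write $\{\Gamma<q\}$ for $\{P\in\mathcal D:\Gamma(P)<q\}$, and similarly for other conditions.

### 2.3 Score functions

*Definition 2.* A *score function* is a map $s:I\to\mathbb R^\Omega$. It is *strictly proper* for $\Gamma$ if
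$$E_P[s(r)]<E_P[s(\Gamma(P))]$$
whenever $P$ and $r$ are admissible and $r\neq\Gamma(P)$. A property that has such a score function is *elicitable*.

*Definition 3.* A score function is *accuracy-rewarding* if, for each admissible $P$, the expected score $r\mapsto E_P[s(r)]$ is strictly increasing for $r\le\Gamma(P)$ and strictly decreasing for $r\ge\Gamma(P)$. It is *of first-order* if, for each admissible $P$, the expected score is continuously differentiable, is maximized at $\Gamma(P)$, and has no other critical point.

Either condition implies strict properness.

## 3. DIRECT ELICITABILITY

### 3.1 A characterization of elicitable properties

We begin with Osband's necessary condition.

**LEMMA 1.** *If $\Gamma$ is elicitable, then $\Gamma^{-1}(r)$ is convex for every admissible $r$.*

PROOF. Let $s$ be strictly proper and let $\Gamma(P)=\Gamma(Q)=r$. If $\Gamma$ is not constant on $[P,Q]$, then by the intermediate value theorem it takes an admissible value $t\ne r$ at some $R\in[P,Q]$. The report $r$ has a higher expected score than $t$ under both $P$ and $Q$, hence under $R$. This contradicts $\Gamma(R)=t$. $\square$

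For the converse, we first pass from level sets to the sets on either side of a threshold.

**LEMMA 2.** *If $\Gamma^{-1}(r)$ is convex for every admissible $r$, then $\{\Gamma<q\}$ and $\{\Gamma\ge q\}$ are convex for every $q$.*

PROOF. It is enough to show that $\Gamma(R)$ lies between $\Gamma(P)$ and $\Gamma(Q)$ when $R\in[P,Q]$. Otherwise some $t$, necessarily admissible, has $\Gamma(R)$ strictly on one side and both $\Gamma(P)$ and $\Gamma(Q)$ strictly on the other. Then $\Gamma$ takes the value $t$ on $[P,R]$ and on $[R,Q]$. Convexity of $\Gamma^{-1}(t)$ gives $\Gamma(R)=t$, a contradiction. $\square$

Separating these two sets gives a bet that is favorable above the threshold and unfavorable below it.

**LEMMA 3.** *Suppose $\Gamma^{-1}(r)$ is convex for every admissible $r$. For each admissible $q$ there is a random variable $v$, with $|v(\omega)|\le1$ for all $\omega$, such that for all $P\in\mathcal D$*
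$$
\begin{aligned}
E_P[v]&<0 &&\text{if } \Gamma(P)<q,\\
E_P[v]&\ge0 &&\text{if } \Gamma(P)=q,\\
E_P[v]&>0 &&\text{if } \Gamma(P)>q.
\end{aligned}
$$

PROOF. By Lemma 2 and separation, there is a function $h(P)=E_P[v]$ that is nonpositive on $\{\Gamma<q\}$, nonnegative on $\{\Gamma\ge q\}$, and not identically zero on $\mathcal D$. Scale it so that $|v|\le 1$. It remains to show that $h$ has no zero outside $\Gamma^{-1}(q)$.

A zero $P$ in $\{\Gamma>q\}$ forces $h\ge0$ on $\mathcal D$. Indeed, for any $Q\in\mathcal D$ and small $\epsilon>0$, the point $(1-\epsilon)P+\epsilon Q$ is still in $\{\Gamma>q\}$, and $h$ equals $\epsilon h(Q)$ there. Likewise, a zero in $\{\Gamma<q\}$ forces $h\le0$ on $\mathcal D$.

Both sets are nonempty, because $q$ is admissible. If $h\ge0$ on $\mathcal D$, then $h$ vanishes on $\{\Gamma<q\}$, and if $h\le0$ on $\mathcal D$, then $h$ vanishes on $\{\Gamma>q\}$. So a zero in either set produces a zero in the other, and then $h\equiv0$ on $\mathcal D$, a contradiction. $\square$

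A forecaster who reports $r$ now receives every bet whose threshold is at most $r$.

**THEOREM 1.** *Let $\Omega$ be finite, $\mathcal D$ convex and $\Gamma:\mathcal D\to\mathbb R$ continuous. Then $\Gamma$ is elicitable if and only if $\Gamma^{-1}(r)$ is convex for every admissible $r$. In that case $\Gamma$ has a bounded accuracy-rewarding score function.*

PROOF. ($\Rightarrow$) This is Lemma 1.

($\Leftarrow$) There is nothing to prove if $I$ is empty. Otherwise, list the rationals of $I$ as $q_1,q_2,\dots$, let $v_n$ be given by Lemma 3 at $q_n$, and put
$$s(r)=\sum_{n:\ q_n\le r}2^{-n}v_n. \tag{1}$$
The series converges absolutely and $|s(r)|\le1$. For $r<r'$,
$$E_P[s(r')]-E_P[s(r)]=\sum_{n:\ r<q_n\le r'}2^{-n}E_P[v_n],$$
and some $q_n$ lies strictly between $r$ and $r'$. If $r'\le\Gamma(P)$, all terms are nonnegative and those with $q_n<r'$ are positive. If $\Gamma(P)\le r$, all terms are negative. Hence $s$ is accuracy-rewarding, and so strictly proper. $\square$

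For nice properties, this is Theorem 1 of [5]. The proof used continuity only along segments. Moreover, (1) is also defined at the endpoints of $\Gamma(\mathcal D)$, and the same computation shows that it is strictly proper for all $P\in\mathcal D$, admissible or not.

The theorem covers properties whose level sets are not hyperplanes. Take two outcomes and $\Gamma(P)=\varphi(P(\omega_1))$, where $\varphi$ is continuous, constant on $[1/3,2/3]$, and strictly increasing on either side of that interval. The level sets are convex, so $\Gamma$ is elicitable. Yet an affine function that vanishes on the flat level set vanishes everywhere.

### 3.2 Score function representations

The score (1) jumps at rational reports, which the definition of elicitability allows. For nice properties, [5] also obtains smooth scores and describes all of them. These further results follow quickly from Lemma 3. Let $\mathcal E$ be the linear span of $\mathcal D$.

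**LEMMA 4.** *Let $\Gamma$ be nice and elicitable.*

*(a) For each admissible $r$ there is a unit vector $v(r)\in\mathcal E$ such that $E_P[v(r)]$ has the sign of $\Gamma(P)-r$ (positive, zero or negative) for all $P\in\mathcal D$.*

*(b) If $u\in\mathcal E$ has zero expectation throughout $\Gamma^{-1}(r)$, then $u$ is a multiple of $v(r)$.*

*(c) The map $v$ is unique and continuous.*

PROOF. (a) Apply Lemma 3 to $\Gamma$ at $r$ and to $-\Gamma$ at $-r$, changing the sign in the second case. We get affine functions $h$ and $g$ that have the sign of $\Gamma-r$ off the level set, and satisfy $h\ge0\ge g$ on it. The set $\{h>0>g\}$ is open in $\mathcal D$ and lies inside the level set, so it is empty.

If $\Gamma(P)=r$ and $h(P)>0$, a small move from $P$ toward a point of $\{\Gamma<r\}$ would land in that empty set. Thus $h$ vanishes on the level set. Project the vector representing $h$ orthogonally onto $\mathcal E$, and normalize it.

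(b) Let $\Gamma(P)<r<\Gamma(Q)$. Some interior point of $[P,Q]$ lies in $\Gamma^{-1}(r)$, and both $u$ and $v(r)$ have zero expectation there. Hence
$$\frac{E_P[u]}{E_P[v(r)]}=\frac{E_Q[u]}{E_Q[v(r)]}.$$
As $P$ and $Q$ were arbitrary, this ratio is a constant $c$ off the level set. The vector $u-cv(r)\in\mathcal E$ is then orthogonal to $\mathcal D$, so it is zero.

(c) Uniqueness follows from (b). Suppose $r_k\to r$ in $I$ and $v(r_k)\to u$. Then $u$ has nonnegative expectation on $\{\Gamma>r\}$ and nonpositive expectation on $\{\Gamma<r\}$. By (a), moving from a point of $\Gamma^{-1}(r)$ toward a point of either set enters that set at once. So $u$ has zero expectation on $\Gamma^{-1}(r)$, and (b) together with the signs gives $u=v(r)$. Continuity follows because the unit sphere is compact. $\square$

The map $v$ is the *signature* of [5]. By (a), each admissible level set of a nice elicitable property is cut out of $\mathcal D$ by one linear equation. Since such sets are convex, this gives the characterization by linear constraints [5, Theorem 2].

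The next result is the representation theorem [5, Theorem 3]. We take scores with values in $\mathcal E$, since a component orthogonal to $\mathcal E$ affects no expected score and can be chosen freely. This is no restriction when $\mathcal D$ spans $\mathbb R^\Omega$.

**THEOREM 2.** *Let $\Omega$ be finite and let $\Gamma$ be nice and elicitable, with signature $v$. A continuously differentiable $s:I\to\mathcal E$ is strictly proper if and only if $s'=\lambda v$ for a continuous $\lambda\ge0$ that is not identically zero on any nonempty open interval. It is of first-order if and only if, in addition, $\lambda$ has no zero.*

PROOF. ($\Rightarrow$) Let $s$ be strictly proper. The first-order condition gives $E_P[s'(r)]=0$ for all $P\in\Gamma^{-1}(r)$. By Lemma 4, $s'=\lambda v$, where $\lambda=\langle s',v\rangle$ is continuous. Therefore
$$\frac{\mathrm d}{\mathrm dr}E_P[s(r)]=\lambda(r)\,E_P[v(r)], \tag{2}$$
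and the last factor has the sign of $\Gamma(P)-r$. If $\lambda\le0$ on a nonempty open interval, choose $P$ with $\Gamma(P)$ in that interval. By (2), truthful reporting is then a local minimum, which is impossible. So $\lambda$ is positive on a dense set, and nonnegative by continuity.

($\Leftarrow$) For such a $\lambda$, equation (2) shows that $s$ is accuracy-rewarding.

Finally, the critical points in (2) are $\Gamma(P)$ and the zeros of $\lambda$. They reduce to $\Gamma(P)$ for every admissible $P$ exactly when $\lambda$ has no zero. $\square$

Taking $\lambda=1$ gives the first-order score $\int_{r_0}^r v(t)\,\mathrm dt$ used in [5].

## 4. GENERAL OUTCOME SPACES

Section 3.1 needed finiteness of $\Omega$ only to separate two convex sets. In particular, no measurable selection of hyperplanes is required when $\Omega$ is infinite.

Let $(\Omega,\mathcal F,\mu)$ be a $\sigma$-finite measure space. Let $\mathcal X$ be either $L^1(\mu)$ or its subspace of essentially bounded functions, in both cases with the $L^1$ norm. Let $\mathcal D$ be the set of all probability densities in $\mathcal X$. A score function must now take values that are integrable under every $P\in\mathcal D$. The other definitions are unchanged.

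We use the following form of the Hahn–Banach theorem [1, Chapter 5]: *if a convex subset of a normed space has an interior point and does not contain $0$, some nonzero continuous linear functional is nonnegative on it.*

**THEOREM 3.** *For $\mathcal D$ as above, an $L^1$-continuous $\Gamma:\mathcal D\to\mathbb R$ is elicitable if and only if $\Gamma^{-1}(r)$ is convex for every admissible $r$. In that case it has a bounded accuracy-rewarding score function that is jointly measurable in the report and the outcome.*

PROOF. Lemmas 1 and 2 hold with the same proofs. We supply the separation step of Lemma 3. For admissible $q$, let
$$K_-=\{tP:t>0,\ \Gamma(P)<q\},\qquad K_+=\{tP:t>0,\ \Gamma(P)\ge q\}.$$
These cones are disjoint, and convex by Lemma 2. So $K_+-K_-$ is convex and does not contain $0$.

Choose $A,B\in\mathcal D$ with $\Gamma(A)<q<\Gamma(B)$. Let $x\in\mathcal X$ have small norm, with positive and negative parts $x^+$ and $x^-$. Then $B+x^+$ is a positive multiple of a density close to $B$, so it lies in $K_+$. Likewise $A+x^-\in K_-$. Thus $B-A+x\in K_+-K_-$, and $B-A$ is an interior point of this set.

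Hence some nonzero continuous linear functional $h$ is nonnegative on $K_+-K_-$. By scaling, $h\ge0$ on $K_+$ and $h\le0$ on $K_-$. It is not identically zero on $\mathcal D$, because $\mathcal D$ spans $\mathcal X$. It extends continuously to $L^1(\mu)$, so $h(P)=E_P[v]$ for a bounded measurable $v$.

The rest of the proofs of Lemma 3 and Theorem 1 applies unchanged. The series (1) converges uniformly in the report and the outcome, so it is jointly measurable and its expectation can be taken term by term. $\square$

For bounded densities and strictly locally non-constant properties, the equivalence in Theorem 3 is due to Steinwart et al. [13], whose scores are more regular in the report than ours.

## 5. CONCLUSION

We established the following.

1. For finitely many outcomes and a convex domain, the characterization of elicitable continuous properties follows from separation at rational thresholds and one series. It does not require the property to be nowhere locally constant.
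2. For nowhere locally constant properties in that setting, the same separation lemma yields the signature and the representation of continuously differentiable scores.
3. The characterization holds for $L^1$-continuous properties on all densities, or all bounded densities, over a $\sigma$-finite measure space.

The argument depends on the order of the real line, which arranges the bets so that the favorable ones come first. It therefore leaves aside vectors of properties, where no such order is available.

## 6. REFERENCES

[1] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. Springer, third edition, 2006.

[2] E. Dekel. An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom. *Journal of Economic Theory*, 40(2):304–318, 1986.

[3] W. Ehm, T. Gneiting, A. Jordan, and F. Krüger. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 78(3):505–562, 2016.

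[4] N. Lambert. Elicitation and evaluation of statistical forecasts. Working paper, 2013.

[5] N. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. In *Proceedings of the 9th ACM Conference on Electronic Commerce*, 2008.

[6] N. Lambert and Y. Shoham. Eliciting truthful answers to multiple-choice questions. In *Proceedings of the 10th ACM Conference on Electronic Commerce*, 2009.

[7] K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.

[8] T. Rader. The existence of a utility function to represent preferences. *Review of Economic Studies*, 30(3):229–232, 1963.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[10] L. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

[11] M. Schervish. A general method for comparing probability assessors. *The Annals of Statistics*, 17(4):1856–1879, 1989.

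[12] I. Steinwart. Representation of quasi-monotone functionals by families of separating hyperplanes. arXiv:1508.05249, 2015.

[13] I. Steinwart, C. Pasin, R. Williamson, and S. Zhang. Elicitation and identification of properties. In *Proceedings of the 27th Conference on Learning Theory*, PMLR 35:482–526, 2014.

[14] S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16(2):419–441, 2006.
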